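\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}

\title{The Price of Switching in Online Regression\\ over Arbitrary Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online regression with the square loss against an oblivious adversary, when every change of the deployed model costs $c$. Existing guarantees for this problem grow polynomially with the horizon $T$. We prove that the minimax sum of regret and switching cost for classes of $N$ functions is $\Theta((1+c\log^2T)\log N)$, and that the upper bound holds with exponential tails. Under a switching budget, $O(\log N\log^3T)$ switches suffice for the optimal regret $O(\log N)$, and this many are necessary even for regret $T^{0.99}$. No linear or convex structure is required: for \emph{every} class with values in half the label range, a unit switching cost multiplies the minimax regret by at most $O(\log^3T)$. We also obtain the exact rates, logarithms included, for linear and H\"older classes. The upper bounds are information-theoretic.
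\end{abstract}

\section{Introduction}
Online regression with the square loss admits fast rates on arbitrary data. The regret over $T$ rounds is $O(\log N)$ against $N$ functions \citep{cbl}, $O(d\log T)$ against linear functions in dimension $d$ \citep{vovk,aw}, and is governed by sequential entropy in general \citep{rs}. The algorithms behind these bounds change their model in every round. When each new model has to be validated or sent to many devices, the number of changes matters as much as the regret.

However, the known ways to limit switching on adversarial data lose the fast rates. At unit cost per switch, lazy expert algorithms give $O(\sqrt{T\log N})$ \citep{kv,gvw}. For strongly convex losses in fixed dimension, the best published bound with $S$ switches is $\widetilde O(T/S^2)$ \citep{sk,akst}, which gives $\widetilde O(T^{1/3})$ at unit cost. Sherman and Koren \citep{sk} match it only for a restricted family of algorithms. This leaves open what switching really costs in regression against an oblivious adversary, and how the answer depends on the class.

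In this paper, we show that a switching cost $c$ acts like label noise of variance $1+c\log^2T$.
\begin{itemize}
\item For any $N$ functions, regret plus switching cost is $O((1+c\log^2T)\log(N/\delta))$ with probability $1-\delta$. Also, $O(\log N\log^3T)$ expected switches give expected regret $O(\log N)$ (Theorem~\ref{thm:finite}).
\item For every class, the minimax value with unit switching cost is within a factor $O(\log^3T)$ of one plus the ordinary minimax regret (Theorem~\ref{thm:all}).
\item The dependence on $N$ and $T$ in both finite-class bounds is optimal up to constants (Theorem~\ref{thm:lower}). So are the rates we obtain for linear and H\"older classes (Corollary~\ref{cor:ex}).
\end{itemize}
The upper bounds rest on one observation. If a learner is optimal for a known distribution of sequences, then no temporary correction to its model can gain more than the price of two switches. We show that this forces its residuals to concentrate like a martingale, up to a factor $\log T$.

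\section{Related Works}
Limited switching has been studied for experts \citep{mosw,kv,gvw,at} and for online convex optimization \citep{sk,akst,akst2}. In these works the learner stays inside the decision set, and the adversarial trade-offs are polynomial in $T$. For stochastic, well-specified rewards, few updates suffice in linear and kernel models \citep{aps,ccl,lwww}. The event triggers of \citep{ccl,lwww} cut time whenever an accumulated variance passes a threshold, and count the epochs through the total. We use this device in the analysis, with a separate clock for each comparator.

Our proofs use several other known ideas. Minimax duality for regret appears in \citep{aabr}, and chaining with a negative quadratic offset in \citep{rs}. Covers built from version spaces come from \citep{bps,rst}, and the use of a gapped dimension for square-loss lower bounds from \citep{jpr}. Lemma~\ref{lem:dyadic} adapts the dyadic martingale approximation of \citep{puw}, also found in stochastic sewing \citep{le}, to a random clock.

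Closest in spirit are works on predicting one scalar sequence. Drucker \citep{drucker} and Qiao and Valiant \citep{qv} show that every bounded sequence is predictable at a random time scale. Panigrahy and Popat \citep{pp} relate the deviation of a random sequence to its predictability on intervals, and find fractal sequences to be extremal. Our hard instance is also multi-scale, and it has to resist a learner that chooses both ends of each interval adaptively.

\section{Preliminaries}
We first define the problem, and then recall what the standard blocking method achieves.

\subsection{Online Regression with Switching Costs}
Let $\cX$ be any set and $T\ge2$. A \emph{model} is a function $h:\cX\to[-1,1]$, and $\cF$ is a nonempty class of models. The adversary fixes $(x_t,y_t)\in\cX\times[-1,1]$ for $t\le T$ in advance. In round $t$ the learner sees $x_t$, deploys a model $h_t$, predicts $h_t(x_t)$, and sees $y_t$. The model need not belong to $\cF$. A deterministic learner maps each history $(x_1,y_1,\dots,x_t)$ to a model, and a randomized learner is a random deterministic one.

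\paragraph{Regret and switching cost}
Define
\[
R_T=\sum_{t=1}^T(y_t-h_t(x_t))^2-\inf_{f\in\cF}\sum_{t=1}^T(y_t-f(x_t))^2,\qquad S_T=\sum_{t=1}^Ts_t,
\]
where $s_1=0$ and $s_t=\mathbf 1\{h_t\ne h_{t-1}\}$. For $c\ge 0$ the minimax value is
\[
V_T(\cF,c)=\inf_{\text{learner}}\ \sup_{\text{sequence}}\ \E[R_T+cS_T].
\]
Thus $V_T(\cF,0)$ is the ordinary minimax regret. Throughout we write
\[
J=\lfloor\log_2T\rfloor+2,\qquad \sigma=1+60J\sqrt c,\qquad\text{so that }\sigma^2=\Theta(1+c\log^2T).
\]

\paragraph{Padding}
A shorter sequence can be extended by examples $(x,f(x))$. This decreases neither the regret against $f$ nor the number of switches. Hence a guarantee for horizon $T$ also holds at every earlier round, and a lower-bound construction may stop early.

\paragraph{Timing}
A learner that must commit before seeing $x_t$ can deploy $h_{t-1}$ in round $t$, with $h_0=0$. This adds at most $4(S_T+1)$ to the loss and one switch. The value of that game therefore lies between $V_T(\cF,c)$ and $V_T(\cF,c+4)+c+4$, so our bounds on $V_T$ for $c\ge1$ apply to it too.

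\subsection{Blocked Exponential Weights}
\begin{lemma}[Blocking]\label{lem:block}
If $|\cF|=N\ge2$, then $V_T(\cF,c)=O(\log N+\sqrt{cT\log N})$.
\end{lemma}
\begin{proof}
As in \citep{mosw}, update once every $\ell$ rounds. The loss of a mixture of $\cF$ on a block, divided by $\ell$, is $\frac18$-exp-concave in the mixture weights. Exponential weights \citep{cbl} thus has regret at most $8\ell\log N$ with at most $T/\ell$ switches. Optimize over $\ell$.
\end{proof}

\begin{remark}
Blocking pays for the possibility that all residuals in a block are correlated. But correlated residuals are predictable, and a learner can profit from them by switching. The next section shows that this profit pays for almost all of the damage.
\end{remark}

\section{Bayes-Optimal Lazy Regression}
We now construct the learner and state its guarantees. Complete proofs are in the appendix.

\subsection{Algorithm}\label{sec:alg}
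\paragraph{Reduction to a known distribution}
By minimax duality (Lemma~\ref{lem:minimax}), it suffices to find a good deterministic learner for each finitely supported distribution $P$ on sequences. Fix $P$ and $c>0$.

\paragraph{Switching rule}
Put $c'=192c$. Let $(h_t)$ be a deterministic learner that minimizes
\begin{equation}\label{eq:bayes}
\E_P\Big[\sum_{t=1}^T(y_t-h_t(x_t))^2+c'S_T\Big].
\end{equation}
A minimizer exists by compactness (see the proof of Lemma~\ref{lem:minimax}). It does not depend on $\cF$.

\subsection{Theoretical Analysis}\label{sec:analysis}
Work on the support of $P$. Let $\cG_t$ be generated by the first $t$ examples together with $x_{t+1}$, and let $\cG_T$ be generated by the whole sequence. The residual $r_t=y_t-h_t(x_t)$ is adapted to this filtration.

An \emph{expert} is any deterministic learner $e=(e_t)$. A fixed function is an expert that never switches. Given experts $e,e'$, we consider predictable sequences of two types:
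\[
\text{(A)}\quad g_t=e_t(x_t)-h_t(x_t),\qquad\qquad\text{(B)}\quad g_t=e_t(x_t)-e'_t(x_t).
\]
A \emph{piece} is a maximal interval of rounds on which $e$ keeps one model, and for type (B) so does $e'$. Write $M(\rho,\tau]$, $D(\rho,\tau]$ and $S(\rho,\tau]$ for the sums of $r_tg_t$, $g_t^2$ and $s_t$ over $\rho<t\le\tau$. Put $M=M(0,T]$ and $D=D(0,T]$. For type (A), the regret against $e$ equals $2M-D$.

The first lemma contains everything we use about optimality.

\begin{lemma}[No Profitable Correction]\label{lem:opt}
Let $\rho\le\tau$ be stopping times such that $(\rho,\tau]$ always lies within one piece, and put $\kappa=\sqrt{2c'}$. Then
\begin{equation}\label{eq:fair}
\big|\E[M(\rho,\tau]\mid\cG_\rho]\big|\le\kappa\sqrt{\E[D(\rho,\tau]\mid\cG_\rho]}.
\end{equation}
For type (A), we also have
\begin{equation}\label{eq:few}
\E[S(\rho,\tau]\mid\cG_\rho]\le4+\tfrac2{c'}\,\E[D(\rho,\tau]\mid\cG_\rho].
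\end{equation}
\end{lemma}

Because these first-moment bounds hold at all stopping times, they imply exponential bounds.

\begin{lemma}[Concentration of Residuals]\label{lem:conc}
Suppose there are always at most $k$ pieces. For every $\lambda>0$,
\begin{equation}\label{eq:sn}
\E\exp(\lambda M-4\lambda^2\sigma^2D)\le e^{3k}.
\end{equation}
For type (A), we also have
\begin{equation}\label{eq:offset}
\E\exp\Big(\frac{2M-D/2+cS_T}{65\sigma^2}\Big)\le e^{3k}.
\end{equation}
\end{lemma}

\begin{theorem}[Finite Classes]\label{thm:finite}
Let $|\cF|=N\ge2$.
\begin{enumerate}
\item[(i)] For every $c>0$ there is a randomized learner such that, on every sequence,
\[
\E\exp\Big(\frac{R_T+cS_T}{65\sigma^2}\Big)\le e^3N.
\]
Hence $R_T+cS_T\le65\sigma^2(3+\log(N/\delta))$ with probability at least $1-\delta$, and $V_T(\cF,c)=O((1+c\log^2T)\log N)$.
\item[(ii)] There is a randomized learner with $\E R_T=O(\log N)$ and $\E S_T=O(\log N\log^3T)$ on every sequence.
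\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For each $f\in\cF$, measure time by the accumulated squared distance between $f$ and the deployed models. Splitting this clock dyadically writes $M$ as a sum of $J+1$ martingales and a small remainder. The increments of $J$ of them are controlled by \eqref{eq:fair}, so $M$ is sub-Gaussian at scale $\sigma\sqrt D$. By \eqref{eq:few}, the learner seldom switches while this clock stands still. The term $-D$ in the regret therefore pays for both $2M$ and $cS_T$. Summing over $f$ and applying duality gives (i). For (ii), many switches certify negative regret, which pays for a restart with $c$ doubled.
\end{proof}

For infinite classes, call a finite set $\cE$ of experts an \emph{$\epsilon$-cover} if, for every $f\in\cF$ and every sequence, some $e\in\cE$ has $|e_t(x_t)-f(x_t)|\le\epsilon$ for all $t$. Let $k(\cE)$ be one plus the largest number of switches that an expert in $\cE$ can make. Let $H(\epsilon)$ be the minimum of $\log|\cE|+k(\cE)$ over $\epsilon$-covers. It is at most one plus the sup-norm metric entropy.

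\begin{theorem}[Arbitrary Classes]\label{thm:all}
Let $c>0$.
\begin{enumerate}
\item[(i)] For every $\cF$, $\epsilon_0>0$ and integer $K\ge0$, with $\epsilon_j=2^{-j}\epsilon_0$,
\[
V_T(\cF,c)\le195\sigma^2H(\epsilon_0)+T\epsilon_0^2+60\sigma\sum_{j=1}^K\epsilon_j\sqrt{TH(\epsilon_j)}+4T\epsilon_K.
\]
\item[(ii)] There is an absolute constant $C$ such that every $\cF\subseteq[-\frac12,\frac12]^{\cX}$ satisfies
\[
V_T(\cF,c)\le C(1+c)\log^3T\cdot\big(1+V_T(\cF,0)\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $\eta\in(0,1)$. Let $T$ be large enough in terms of $\eta$, and let $N\ge2$.
\begin{enumerate}
\item[(i)] If $(1+c)\log_2N\le T^{1-\eta}$, some class of at most $N$ functions has $V_T(\cF,c)=\Omega_\eta((1+c\log^2T)\log N)$.
\item[(ii)] If $\log_2N\le T^{1-\eta}$, there is a class of at most $N$ functions with the following property. Every learner with $\E R_T\le T^{1-\eta}$ on all sequences has $\E S_T=\Omega_\eta(\log N\log^3T)$ on some sequence.
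\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:finite}(ii) and~\ref{thm:lower}(ii) give a threshold at a budget of order $\log N\log^3T$. Changing the budget by a constant factor there moves the worst-case regret from above $T^{1-\eta}$ to $O(\log N)$. Theorem~\ref{thm:lower}(i) also shows that the factor $\log^3T$ in Theorem~\ref{thm:all}(ii) cannot be replaced by $o(\log^2T)$.
\end{remark}

\section{Examples}
\begin{corollary}\label{cor:ex}
\begin{enumerate}
\item[(i)] Let $\cF=\{x\mapsto\langle u,x\rangle:\|u\|_2\le1\}$ on the unit ball of $\mathbb R^d$, with $d\le T^{1/2-\eta}$ for a fixed $\eta>0$. Then $V_T(\cF,1)=\Theta_\eta(d\log^3T)$ for large $T$.
\item[(ii)] Let $\cF$ be the unit H\"older ball of order $\beta$ on $[0,1]^q$, with $q$ and $\beta$ fixed and $p=q/\beta<2$. Then $V_T(\cF,1)=\Theta\big(T^{p/(2+p)}(\log T)^{4/(2+p)}\big)$.
\end{enumerate}
\end{corollary}

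The table compares these rates with the classical ones. In each row, the last column is the statistical rate for noise variance $\log^2T$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class & Free switching (known) & Unit switching cost\\
\midrule
$N$ functions, worst case & $\log N$ & $\log N\log^2T$\\
Linear, dimension $d$ & $d\log T$ & $d\log^3T$\\
H\"older, $p<2$ & $T^{p/(2+p)}$ & $T^{p/(2+p)}(\log T)^{4/(2+p)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
We showed that switching costs change the minimax regret of square-loss regression by at most a polylogarithmic factor, whatever the class. We determined that factor up to constants for worst-case finite classes and for linear and H\"older classes.

Our learners come from a minimax theorem and may predict outside the convex hull of $\cF$. We do not give an efficient implementation, and finding one that runs in time polynomial in $N$ and $T$ is a natural next step. It also remains to decide where between $\log^2T$ and $\log^3T$ the best factor in Theorem~\ref{thm:all}(ii) lies. The constants have not been optimized.

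\appendix
\section{Technical Lemmas}

\begin{lemma}[Duality]\label{lem:minimax}
Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Suppose that for every finitely supported $P$, some deterministic learner has $\E_P\psi(R_T+cS_T)\le B$. Then some randomized learner has $\E\psi(R_T+cS_T)\le B$ on every sequence.
\end{lemma}
\begin{proof}
The set $\Pi$ of deterministic learners is a product of copies of $[-1,1]$, one for each pair of a history and a point of $\cX$. It is compact Hausdorff. On a fixed sequence, $R_T$ is continuous on $\Pi$, and $S_T$ is lower semicontinuous because $\{h_t\ne h_{t-1}\}$ is open. In particular, \eqref{eq:bayes} has a minimizer.

The Radon probability measures $\mu$ on $\Pi$ form a weak$^*$ compact convex set. The payoff $\Phi(\mu,P)=\E_P\int\psi(R_T+cS_T)\,d\mu$ is bounded, affine in each argument, and lower semicontinuous in $\mu$. Fan's theorem \citep[Theorem 2]{fan} states that $\min_\mu\sup_P\Phi=\sup_P\min_\mu\Phi$ whenever $\Phi$ is convex and lower semicontinuous in $\mu$ on a compact Hausdorff set, and concave in $P$. The right side is at most $B$.
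\end{proof}

Call a random variable $U$ \emph{$s$-sub-Gaussian} if $\E e^{\lambda U}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. By H\"older's inequality, these parameters add under arbitrary dependence.

\begin{lemma}[Dyadic Decomposition]\label{lem:dyadic}
In the setting of Section~\ref{sec:analysis}, let $v>0$ and let $\alpha\le\omega$ be stopping times with $D(\alpha,\omega]\le v$. Suppose \eqref{eq:fair} holds for all stopping times $\alpha\le\rho\le\tau\le\omega$. Then, for $\lambda>0$,
\[
\E\big[e^{\lambda M(\alpha,\omega]}\mid\cG_\alpha\big]\le\exp\big(\lambda\kappa\sqrt v+\lambda^2\sigma^2v/2\big).
\]
\end{lemma}
\begin{proof}
Condition on an atom of $\cG_\alpha$ and shift time so that $\alpha=0$. Set $g_t=0$ for $\omega<t\le T$. Then $g$ is still predictable, and \eqref{eq:fair} holds for all stopping times.

Let $b_t=\E[r_tg_t\mid\cG_{t-1}]$. Applied to one round, \eqref{eq:fair} gives $|b_t|\le\kappa|g_t|$. Given $\cG_{t-1}$, the residual $r_t$ lies in an interval of length $2$. Hoeffding's lemma and $D\le v$ therefore show that $\sum_t(r_tg_t-b_t)$ is $\sqrt v$-sub-Gaussian. By optional stopping, \eqref{eq:fair} also holds with $b_t$ in place of $r_tg_t$.

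Define the predictable, strictly increasing clock $u_t=\sum_{i\le t}(g_i^2+v/T)\in[0,2v]$. For a closed dyadic subinterval $Q=[p,p']$ of $[0,2v]$, say that round $t$ \emph{lies in} $Q$ if $[u_{t-1},u_t]\subseteq Q$. These rounds form the interval $(\rho_Q,\tau_Q]$, where
\[
\rho_Q=\min\{t:u_t\ge p\}\wedge T,\qquad\tau_Q=\rho_Q\vee\max\{t\le T:u_t\le p'\}.
\]
Both are stopping times, the second because $u$ is predictable. Put
\[
a_Q=\E\Big[\sum_{t\text{ in }Q}b_t\,\Big|\,\cG_{\rho_Q}\Big],\qquad\text{so that }|a_Q|\le\kappa\sqrt{|Q|}.
\]

Let $Q^-$ and $Q^+$ be the left and right halves of $Q$. At most one round lies in $Q$ but in neither half. If this \emph{middle round} exists, it is round $\rho_{Q^+}$. Let $b_Q$ be its value of $b_t$, or $0$ if there is none. Define
\[
\Delta_Q=a_{Q^-}+b_Q+a_{Q^+}-a_Q.
\]
This variable is $\cG_{\rho_{Q^+}}$-measurable, and the tower property gives $\E[\Delta_Q\mid\cG_{\rho_Q}]=0$. So the $\Delta_Q$ of one level, read from left to right, are martingale differences. Given $\cG_{\rho_Q}$, only $b_Q+a_{Q^+}$ is random, and
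\[
|b_Q+a_{Q^+}|\le(1+2^{-1/2})\kappa\sqrt{|Q|}\le\kappa\sqrt{3|Q|}.
\]
The lengths in one level sum to $2v$. Hence the sum of $\Delta_Q$ over one level is $\kappa\sqrt{6v}$-sub-Gaussian.

Intervals of level $J$ have length $2v2^{-J}<v/T$, so no round lies in them. Every round is therefore the middle round of exactly one interval of level $0,\dots,J-1$. Telescoping gives $\sum_tb_t=a_{[0,2v]}+\sum_Q\Delta_Q$. It follows that $M-a_{[0,2v]}$ is $(1+\sqrt6\kappa J)\sqrt v$-sub-Gaussian. Finally, $1+\sqrt6\kappa J\le\sigma$ since $\kappa<20\sqrt c$, and $|a_{[0,2v]}|\le\kappa\sqrt v$ by \eqref{eq:fair}.
\end{proof}

\section{Proof of Lemma~\ref{lem:opt}}
Fix an atom $A$ of $\cG_\rho$ and a real $\beta$. On $A$, and in rounds $\rho<t\le\tau$ only, replace $h_t$ by $h_t+\beta(e_t-h_t)$ for type (A), or by $h_t+\beta(e_t-e'_t)$ for type (B). Clip the result to $[-1,1]$. This is a valid learner, because $A\cap\{\rho<t\le\tau\}\in\cG_{t-1}$.

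The experts keep their models on $(\rho,\tau]$, so new switches can occur only in rounds $\rho+1$ and $\tau+1$. Clipping does not increase the loss, so each modified round has loss at most $(r_t-\beta g_t)^2$. Let $\bar M,\bar D,\bar S$ be the conditional means of $M(\rho,\tau]$, $D(\rho,\tau]$, $S(\rho,\tau]$ given $A$. Optimality in \eqref{eq:bayes} gives
\[
2\beta\bar M-\beta^2\bar D\le2c'\qquad\text{for all }\beta\in\mathbb R.
\]
Hence $\bar M^2\le2c'\bar D$, which is \eqref{eq:fair}.

For type (A) and $\beta=1$, the modified learner uses a single model on $(\rho,\tau]$. Its number of switches is at most $S_T-S(\rho,\tau]+2$. Optimality now gives
\[
c'\bar S\le2c'+\bar D-2\bar M\le2c'+\bar D+2\sqrt{2c'\bar D}\le4c'+2\bar D,
\]
which is \eqref{eq:few}. \qed

\section{Proof of Lemma~\ref{lem:conc}}
\paragraph{Epochs}
Given a threshold $v>0$, cut the rounds into epochs as follows. Suppose the previous epoch ended at time $\rho<T$, starting from $\rho=0$. Let $(\rho,\tau]$ be the longest interval, possibly empty, that stays in the piece of round $\rho+1$ and has $D(\rho,\tau]\le v$. Call it the \emph{run}. The epoch consists of the run and, unless that piece ends at $\tau$, the \emph{closing round} $\tau+1$.

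All these times are stopping times, because $g_t$ and the experts' models are predictable. An epoch with a closing round contributes more than $v$ to $D$, and any other epoch ends a piece. So there are at most $k+D/v$ epochs.

Let $(w_t)$ be adapted, and let $B\ge0$. Suppose the sum $W$ of $w_t$ over any one epoch satisfies $\E[e^W\mid\cG_\rho]\le e^B$. Then the product of $e^{W-B}$ over successive epochs is a supermartingale, and so
\begin{equation}\label{eq:epoch}
\E\exp\Big(\sum_tw_t-BD/v\Big)\le e^{Bk}.
\end{equation}

\paragraph{Bounding the residuals}
Take $v=(\lambda\sigma)^{-2}$ and $w_t=\lambda r_tg_t-\lambda^2g_t^2$. A closing round has $w_t\le r_t^2/4\le1$. By Lemmas~\ref{lem:opt} and~\ref{lem:dyadic}, the run contributes a factor of at most $e^{\kappa/\sigma+1/2}\le e^{3/2}$. Thus \eqref{eq:epoch} holds with $B=3$. Since $1+3\sigma^2\le4\sigma^2$, this proves \eqref{eq:sn}.

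\paragraph{Bounding the switches}
For type (A), take $v=c'$ and $w_t=s_t/24$. By \eqref{eq:few}, from any stopping time within a run, the conditional mean number of switches in the rest of the run is at most $6$. So $12$ further switches occur with conditional probability at most $1/2$.

Apply this after every twelfth switch. Then $Z=\lfloor S(\rho,\tau]/12\rfloor$ satisfies $\Pr(Z\ge j\mid\cG_\rho)\le2^{-j}$. The epoch contains at most $12(Z+1)$ switches, and
\[
\E[e^{(Z+1)/2}\mid\cG_\rho]\le\frac{e^{1/2}}{2-e^{1/2}}<e^2.
\]
Thus \eqref{eq:epoch} holds with $B=2$. With $c'=192c$, it is the first inequality below. The second is \eqref{eq:sn} with $\lambda=1/(32\sigma^2)$:
\[
\E\exp\Big(\frac{cS_T-D/4}{24c}\Big)\le e^{2k},\qquad\E\exp\Big(\frac{2M-D/4}{64\sigma^2}\Big)\le e^{3k}.
\]
H\"older's inequality gives \eqref{eq:offset} with denominator $64\sigma^2+24c$. This is at most $65\sigma^2$, and Jensen's inequality finishes the proof. \qed

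\section{Proof of Theorem~\ref{thm:finite}: Finite Classes}
\subsection{Switching Cost}
Each $f\in\cF$ is an expert with one piece, and the regret against it is $2M-D\le2M-D/2$. Summing \eqref{eq:offset} over $f$ gives $\E_P\exp((R_T+cS_T)/(65\sigma^2))\le e^3N$. Lemma~\ref{lem:minimax} transfers this to one randomized learner and all sequences. Markov's and Jensen's inequalities give the other claims in (i).

\subsection{Switching Budget}
Put $c_i=2^i/J^2$ for $i\ge0$. By (i), there is $A=O(J^2\log N)$, with $A\ge J^2$, such that for every $i$ some learner has $\E[R_T+c_iS_T]\le c_iA$ on all sequences. By padding, the same holds at every earlier round.

In phase $i=0,1,\dots$, run a fresh copy of the $i$-th learner. End the phase after the first round in which its \emph{expected} number of switches, on the data of this phase, reaches $3A$. The expectation is over the learner's own randomness, so the phase boundaries depend only on the sequence.

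A completed phase $i$ has expected regret at most $c_iA-3c_iA=-c_{i+1}A$. The final phase $I$ has expected regret at most $c_IA$, which is offset by phase $I-1$ when $I\ge1$. The total regret is at most the sum of the phase regrets. Hence $\E R_T\le c_0A=O(\log N)$.

The regret of a phase is at least $-4T$. If $I\ge1$, this forces $2^I\le c_IA\le4T$. Each phase accounts for at most $3A+2$ expected switches, including the restart. Therefore
\[
\E S_T\le(3A+2)(3+\log_2T)=O(\log N\log^3T).\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:all}: Arbitrary Classes}
\subsection{Chaining}
By Lemma~\ref{lem:minimax}, it suffices to analyze the learner of Section~\ref{sec:alg} under $P$. Assume the bound in (i) is finite, and let $\cE_j$ attain $H(\epsilon_j)$. Given a sequence and $f\in\cF$, choose $e^j\in\cE_j$ within $\epsilon_j$ of $f$ on that sequence. We omit the argument $x_t$. Since $(f-h_t)^2\ge\frac12(e_t^0-h_t)^2-\epsilon_0^2$, the regret against $f$ plus $cS_T$ is at most
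\[
\Big[\sum_t\big(2r_t(e^0_t-h_t)-\tfrac12(e^0_t-h_t)^2\big)+cS_T\Big]+T\epsilon_0^2+2\sum_{j=1}^K\sum_tr_t(e^j_t-e^{j-1}_t)+4T\epsilon_K.
\]
By \eqref{eq:offset}, the expected maximum of the bracket over $\cE_0$ is at most
\[
65\sigma^2\big(\log|\cE_0|+3k(\cE_0)\big)\le195\sigma^2H(\epsilon_0).
\]

For level $j$, let $U_j$ be the maximum of $\lambda M-4\lambda^2\sigma^2D$ over all type (B) pairs in $\cE_j\times\cE_{j-1}$. A pair has at most $k(\cE_j)+k(\cE_{j-1})$ pieces. So \eqref{eq:sn} gives $\E U_j\le3H(\epsilon_j)+3H(\epsilon_{j-1})\le6H(\epsilon_j)$. The chosen pair has $D\le9T\epsilon_j^2$, and hence
\[
\sum_tr_t(e^j_t-e^{j-1}_t)\le U_j/\lambda+36\lambda\sigma^2T\epsilon_j^2.
\]
The right side does not depend on $f$. For the best $\lambda$, its mean is at most $30\sigma\epsilon_j\sqrt{TH(\epsilon_j)}$. This proves (i).

\subsection{Comparison with the Ordinary Minimax Regret}
Let $\cF\subseteq[-\frac12,\frac12]^\cX$ and $1/T\le\epsilon\le1$. Let $\bar f(x)$ be $f(x)$ rounded to the nearest multiple of $\epsilon/4$. Consider complete binary trees whose internal nodes carry triples $(x,u_-,u_+)$ with $u_+-u_-\ge\epsilon$. A set $G\subseteq\cF$ \emph{shatters} such a tree if, for every root-to-leaf path, some $f\in G$ has $\bar f(x)=u_\pm$ at each node of the path, with the sign of the branch taken. Let $\dim_\epsilon G$ be the supremum of the depths of shattered trees, with $\dim_\epsilon\emptyset=-1$.

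\begin{lemma}\label{lem:cover}
If $d=\dim_\epsilon\cF$ is finite, then $H(\epsilon)=O(1+d\log T)$.
\end{lemma}
\begin{proof}
Let $G_{x,u}=\{f\in G:\bar f(x)=u\}$. For nonempty $G$, call $u$ \emph{full} at $x$ if $\dim_\epsilon G_{x,u}=\dim_\epsilon G$. Two full values at distance $\epsilon$ or more would give a deeper shattered tree. So full values differ by at most $3\epsilon/4$. Let $\phi_G(x)$ be the least full value at $x$, or $0$ if there is none or $G$ is empty.

An expert is specified by a list of at most $d$ pairs $(t,u)$. It starts with $G=\cF$, replaces $G$ by $G_{x_t,u}$ at the start of each listed round, and always deploys $\phi_G$. It switches at most $d$ times. There are at most $6T$ possible values $u$, and so at most $(1+6T^2)^d$ experts.

Given $f$ and a sequence, list $(t,\bar f(x_t))$ whenever $\bar f(x_t)$ is not full for the current $G$. The function $f$ stays in $G$, and each listed round lowers the dimension. So the list has at most $d$ entries. In a listed round the expert predicts $\bar f(x_t)$. In any other round it is within $3\epsilon/4$ of $\bar f(x_t)$. Since $|\bar f-f|\le\epsilon/8$, these experts form an $\epsilon$-cover.
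\end{proof}

\begin{lemma}\label{lem:dim}
If $1\le d\le\min\{\dim_\epsilon\cF,T\}$ is an integer, then $V_T(\cF,0)\ge\frac1{60}\min\{d,\epsilon\sqrt{Td}\}$.
\end{lemma}
\begin{proof}
Put $n=\lfloor T/d\rfloor$. We walk randomly down a shattered tree of depth $d$, and compare the learner with the function $f$ of the resulting path. At a node $(x,u_-,u_+)$, let $\Delta=u_+-u_-$ and $\mu=(u_++u_-)/2$. Then $f(x)-\mu$ has the sign of the branch taken, and its magnitude lies in $[3\Delta/8,5\Delta/8]$. Both signs occur in $\cF$, so $|\mu|\le1/2$.

If $\Delta>1/3$, present $x$ once, with label $u_-$ or $u_+$ uniformly at random, and take that branch. The expected regret at this node is at least $\Delta^2/4-\Delta^2/64\ge1/40$.

Otherwise, present $x$ for $\ell=\min\{n,\lfloor1/(9\Delta^2)\rfloor\}$ rounds with labels $\mu+\zeta_i/2$, where the $\zeta_i$ are independent uniform signs. Take the branch given by the sign of $\sum_i\zeta_i$. The learner's expected loss is at least $\ell/4$. Khintchine's inequality gives $\E|\sum_i\zeta_i|\ge\sqrt{\ell/2}$. The expected regret at this node is thus at least
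\[
\tfrac38\Delta\sqrt{\ell/2}-\tfrac{25}{64}\Delta^2\ell\ \ge\ \tfrac18\Delta\sqrt\ell\ \ge\ \tfrac1{40}\min\{1,\epsilon\sqrt n\}.
\]
Sum over the $d$ nodes, use $n\ge T/(2d)$, and pad.
\end{proof}

We now prove (ii). Let $W=1+60V_T(\cF,0)$. If $W\ge T$, a learner that never switches has regret at most $4T\le4W$. Otherwise put $\epsilon_0=\sqrt{W/T}$, and let $K$ be the largest index with $\epsilon_K>W/T$. Then $K\le\log_2T$ and $T\epsilon_K\le2W$.

For $j\le K$ let $d_j=\min\{\dim_{\epsilon_j}\cF,T\}$. Lemma~\ref{lem:dim} gives $\min\{d_j,\epsilon_j\sqrt{Td_j}\}<W$. For $j=0$ this forces $d_0<W$. For every $j\le K$ it forces $\epsilon_j\sqrt{Td_j}\le W$, because $T\epsilon_j^2\le W$. As $T\epsilon_j>W$, we get $d_j<T$, and so $d_j=\dim_{\epsilon_j}\cF$.

Lemma~\ref{lem:cover} now gives $H(\epsilon_0)=O(W\log T)$ and $\epsilon_j\sqrt{TH(\epsilon_j)}=O(W\sqrt{\log T})$. By part (i),
\[
V_T(\cF,c)=O\big(W(\sigma^2\log T+\sigma\log^{3/2}T)\big)=O\big((1+c)W\log^3T\big).\tag*{\qed}
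\]

\section{Proof of Theorem~\ref{thm:lower}: Lower Bounds}
The hard noise splits each random shock into $m$ parts and releases them at $m$ different speeds. All the parts add up in the total, but a constant prediction profits from only a few of them.

\begin{lemma}[Multi-Scale Noise]\label{lem:noise}
Let $a>0$, and let $m\ge24$ and $n\ge4^m\max\{1,36a^2\}$ be integers. There is a finitely supported random sequence $\xi_1,\dots,\xi_n\in[-\frac12,\frac12]$ with the following properties.
\begin{enumerate}
\item[(a)] Its sum $X$ satisfies $\E X=0$, $|X|\le4ma\sqrt n$, $\E X^2\ge m^2a^2n/16$ and $\E|X|\ge ma\sqrt n/64$.
\item[(b)] Let each $v_t$ be a bounded function of $\xi_1,\dots,\xi_{t-1}$ and independent randomness. Then
\[
\E\sum_{t=1}^n(2v_t\xi_t-v_t^2)\le324a^2\big(1+\E\,\#\{t\ge2:v_t\ne v_{t-1}\}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_j=4^j\max\{1,36a^2\}$ for $1\le j\le m$, and let $\zeta_t$ be independent uniform signs. Starting from $Z^j_0=B_0=0$, define
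\begin{gather*}
I^j_t=\mathbf 1\big\{|Z^j_{t-1}|\le2a\sqrt{L_j}\text{ and }|B_{t-1}|\le2ma\sqrt n\big\},\qquad\xi_t=\sum_jZ^j_{t-1}/L_j,\\
Z^j_t=(1-1/L_j)Z^j_{t-1}+a\zeta_tI^j_t,\qquad B_t=B_{t-1}+a\zeta_t\sum_jI^j_t.
\end{gather*}
By induction, $|Z^j_t|\le3a\sqrt{L_j}$ and $|B_t|\le3ma\sqrt n$. Hence $|\xi_t|\le3a\sum_jL_j^{-1/2}\le1/2$.

(a) We have $X=B_n-\sum_jZ^j_n$, and $\sum_j|Z^j_n|\le6a\sqrt n\le ma\sqrt n/4$. All these variables have mean zero, which gives the first two claims. The recursions give $\E(Z^j_t)^2\le a^2L_j$ and $\E B_t^2\le m^2a^2n$. Chebyshev's inequality then gives $\E I^j_t\ge1/2$, so
\[
\E B_n^2=a^2\sum_t\E\Big(\sum_jI^j_t\Big)^2\ge m^2a^2n/4.
\]
The triangle inequality in $L^2$ yields the third claim. The fourth follows from $\E|X|\ge\E X^2/\max|X|$.

(b) Condition on the independent randomness, and use the filtration of the signs. The sequence $v$ is predictable. So its maximal intervals of constancy $(\rho,\tau]$ have stopping times as endpoints, and the value $v$ on such an interval is known at time $\rho$. Let $\E_\rho$ denote conditional expectation at that time, and put $\ell=\E_\rho(\tau-\rho)$. Optional stopping gives
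\[
\E_\rho\sum_{\rho<t\le\tau}Z^j_{t-1}/L_j=\E_\rho[Z^j_\rho-Z^j_\tau].
\]
The right side has magnitude at most $6a\sqrt{L_j}$, and the left side at most $3a\ell/\sqrt{L_j}$. Use the first bound when $L_j\le\ell$ and the second otherwise. The two geometric sums give $|\E_\rho\sum_{\rho<t\le\tau}\xi_t|\le18a\sqrt\ell$. Each nonempty interval therefore contributes at most $36a|v|\sqrt\ell-v^2\ell\le324a^2$ in conditional expectation. Sum over the intervals.
\end{proof}

A \emph{block} presents one input for $n$ rounds, with labels given by a fresh copy of this noise. Put $b=ma/(64\sqrt n)$, which is at most $1/2$. Relative to predicting zero, the constant $b\,\mathrm{sign}(X)$ gains
\begin{equation}\label{eq:gain}
2b\,\E|X|-nb^2\ge nb^2=m^2a^2/4096
\end{equation}
in expectation, where $\mathrm{sign}(0)=1$. By (b), the learner gains at most $324a^2$ per block and $324a^2$ per switch.

\subsection{Switching Cost}
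Let $c>0$ and $a^2=c/324$. Suppose that $dn\le T$ and that $\cF$ realizes every pattern in $\{\pm b\}^d$ on some $d$ inputs. Present one block on each of them, and pad. The learner's gain per switch is cancelled by the switching cost, so \eqref{eq:gain} gives
\begin{equation}\label{eq:cube}
V_T(\cF,c)\ge cd\big((m/1152)^2-1\big).
\end{equation}
Take $d=\lfloor\log_2N\rfloor$, $n=\lfloor T/d\rfloor\ge(1+c)T^\eta/2$, $m=\lfloor\frac\eta3\log_2T\rfloor$ and $\cF=\{\pm b\}^d$. For large $T$, Lemma~\ref{lem:noise} applies and the bound is $\Omega_\eta(c\log^2T\log N)$.

The class $\{\pm1\}^d$, with each input shown once and given a uniform sign as its label, forces expected regret at least $d$. The harder of the two classes proves (i).

\subsection{Switching Budget}
Put $R=T^{1-\eta}$, $d=\lfloor\log_2N\rfloor$, $m=K=\lfloor\frac\eta5\log_2T\rfloor$ and $n=\lfloor T/(dK)\rfloor$. For $1\le k\le K$ define
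\[
\gamma_k=4^kR/d,\qquad a_k=64\sqrt{\gamma_k}/m,\qquad b_k=\sqrt{\gamma_k/n}.
\]
For large $T$ we have $\max\{1,36a_k^2\}\le\gamma_K$ and $4^m\gamma_K\le T^{4\eta/5}R/d\le n$. So Lemma~\ref{lem:noise} applies with every $a_k$.

Take distinct inputs $x^{k,i}$ for $k\le K$ and $i\le d$. The class consists of the functions $f_\theta(x^{k,i})=\theta_ib_k$ with $\theta\in\{\pm1\}^d$. Phase $k$ presents one block with parameter $a_k$ on each of $x^{k,1},\dots,x^{k,d}$. Let $\bar s_k$ be the learner's expected number of switches in phase $k$.

Consider the regret at the end of phase $k$. By padding, its expectation is at most $R$. Choose $\theta_i$ as the sign of the noise sum at $x^{k,i}$. By \eqref{eq:gain}, $f_\theta$ gains at least $d\gamma_k$ in phase $k$. Earlier noise is centered and independent of $\theta$, so $f_\theta$ loses $d\sum_{l<k}\gamma_l\le d\gamma_k/3$ in the earlier phases. Therefore
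\[
\frac{d\gamma_k}4\ \ge\ R\ \ge\ \frac23d\gamma_k-\Big(\frac{1152}m\Big)^2\sum_{l\le k}\gamma_l(\bar s_l+d).
\]
This gives $d/3\le(1152/m)^2\sum_{l\le k}4^{l-k}(\bar s_l+d)$. Summing over $k\le K$, we obtain
\[
\sum_l\bar s_l\ge Kd\big((m/2304)^2-1\big)=\Omega_\eta(\log N\log^3T).
\]
Some sequence in the support has at least this many expected switches, which proves (ii). \qed

\section{Proof of Corollary~\ref{cor:ex}}
\paragraph{Linear functions}
The class has a sup-norm $1/T$-net of size at most $(3T)^d$. Theorem~\ref{thm:all}(i) with $K=0$ gives the upper bound.

For the lower bound, put $a=1/18$, $m=K=\lfloor\frac\eta2\log_2T\rfloor$, $n_0=4^mdm^2$ and $n_k=2^kn_0$. For large $T$ we have $dn_K\le T$. Present each standard basis vector in turn for $n_K$ rounds, and then pad. The first $n_0$ labels of a basis vector are $0$. Let $\mu_k$ be the mean of its first $n_k$ labels. Stage $k\in\{1,\dots,K\}$ consists of $n_{k-1}$ labels $\mu_{k-1}+\xi_t$, with fresh noise from Lemma~\ref{lem:noise} whose sum is $X_k$.

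Since $\mu_k-\mu_{k-1}=X_k/n_k$, we always have
\[
|\mu_k|\le2ma\sum_{l\ge0}n_l^{-1/2}\le\frac{7ma}{\sqrt{n_0}}\le\frac1{2\sqrt d}.
\]
So the labels lie in $[-1,1]$, and the vector of final means lies in the unit ball. We use it as the comparator.

Stage $k$ increases the sum of squared deviations from the mean by exactly $\sum_t\xi_t^2-X_k^2/n_k$. The learner's loss in that stage is $\sum_t(\xi_t-v_t)^2$, where $v_t$ is its prediction minus $\mu_{k-1}$. Lemma~\ref{lem:noise}(a) gives $\E X_k^2/n_k\ge m^2a^2/32$. Since $324a^2=1$, Lemma~\ref{lem:noise}(b) yields
\[
\E[R_T+S_T]\ge dK(m^2a^2/32-1)=\Omega_\eta(d\log^3T).
\]

\paragraph{H\"older functions}
The sup-norm metric entropy is $O(\epsilon^{-p})$ \citep{kt}. Apply Theorem~\ref{thm:all}(i) with $\epsilon_0=(\sigma^2/T)^{1/(2+p)}$ and let $K\to\infty$. Since $p<2$, the sum is geometric, and the bound is $O(T\epsilon_0^2)=O(T^{p/(2+p)}\sigma^{4/(2+p)})$.

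For the lower bound, smooth bumps with disjoint supports show that $\cF$ realizes every pattern in $\{\pm b\}^d$ on some $d$ inputs whenever $b\le c_1d^{-1/p}$. Here $c_1>0$ depends only on $q$ and $\beta$. Take $a=1/18$ and $m=\lfloor\frac15\log_2T\rfloor$. Take $d=\lfloor c_2(T/m^2)^{p/(2+p)}\rfloor$ for a small enough constant $c_2>0$, and $n=\lfloor T/d\rfloor$. For large $T$ we have $n\ge4^m$ and $ma/(64\sqrt n)\le c_1d^{-1/p}$. Then \eqref{eq:cube} gives
\[
V_T(\cF,1)=\Omega(dm^2)=\Omega\big(T^{p/(2+p)}(\log T)^{4/(2+p)}\big).\tag*{\qed}
\]

\end{document}
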